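\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{On Consistent Tests without Consistent Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a well-specified testing problem can have a consistent test and no consistent posterior. The two hypotheses are families of stationary mixing processes on a countable alphabet, with mutually absolutely continuous finite-dimensional distributions. A simple test is consistent at every point of the model. Yet if the posterior of any prior is consistent at every point of the alternative, then at some point of the null hypothesis the posterior probability of the alternative tends to one along a subsequence. We complement this with a positive result for arbitrary dominated models. If some tests have pointwise summable error probabilities, then priors that are strongly consistent everywhere are dense in total variation. This covers every consistently testable dominated problem with i.i.d. observations, or with strong mixing coefficients of order $k^{-3}$.
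\end{abstract}

\subjclass[2020]{62F03, 62G10, 62G20, 62C10, 62M07}
\keywords{hypothesis testing, consistency, discernibility, Bayes factor, stationary process}

\maketitle

\section{Introduction}

Suppose that two hypotheses can be told apart, in the sense that the error probabilities of some tests tend to zero at each point of the model. Can they be told apart by the Bayes formula? That is, is there a prior under which the posterior probability of the true hypothesis tends to one at each point of the model?

The martingale argument of Doob \cite{doob} gives this convergence for every prior, outside a set of prior probability zero (see also Theorem 2.4 in Kleijn \cite{kl}). The exceptional set can be large, as the examples of Freedman \cite{fr}, Diaconis and Freedman \cite{df} and Barron, Schervish and Wasserman \cite{bsw} show. These examples, like that of Robins and Ritov \cite{rr}, concern particular priors or classes of priors. They leave open the reply that a better prior should have been chosen. The theory that begins with Schwartz \cite{sch} gives sufficient conditions for a prior to be a good one.

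This paper has two aims:

-- to exhibit a consistently testable problem in which no prior is good (Theorem \ref{main});

-- to show that summable error probabilities rule this out, and even allow any prior to be repaired by an arbitrarily small change (Theorem \ref{dense}).

The first is the main result. The model is correctly specified, the Bayes formula is always well defined, and the processes are stationary and mixing. The prior may be designed with full knowledge of the hypotheses and of the test. The posterior is only asked to converge in probability, as the test does.

The question belongs to the study of links between types of consistency. Conditions for the existence of consistent tests were given by Le Cam and Schwartz \cite{ls} and Dembo and Peres \cite{dp} for i.i.d. samples, and by Nobel \cite{no} for ergodic processes. Recent contributions include \cite{bo,lrr}. Ermakov \cite{er} proved that, for i.i.d. samples, pointwise consistent tests can be turned into discernible ones. He stressed that this replaces a statement valid almost everywhere with respect to a prior by one valid everywhere. We ask for the same replacement in Doob's theorem.

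The closest earlier results suggest a positive answer. Juhl \cite{ju} obtained one for hypotheses about a deterministic data sequence. Ryabko \cite{ry10} proved that if a class of processes on a finite alphabet can be predicted, in total variation or in expected average Kullback--Leibler divergence, then some Bayes mixture predicts it. His negative result \cite{ry16} concerns prediction when the truth lies outside the model. Recently Yao \cite{yao} constructed ergodic hypotheses that have a pointwise consistent test but no discernible one. No posterior can be consistent almost surely there, but neither can any other procedure, so that example does not separate posteriors from tests. We know of no earlier example that does.

Our construction borrows two ideas. Slowly switching Markov chains are a standard source of counterexamples for ergodic processes and are used in \cite{yao}. Lemma \ref{lock} is a probabilistic relative of the locking sequence lemma of Blum and Blum \cite{bb}.

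Section 2 gives the definitions and the basic technique. The results are stated in section 3, and the main theorem is proved in section 4. Section 5 treats independent and weakly dependent observations, and priors that depend on the sample size. Three auxiliary proofs are placed in the Appendix.

We write $\mathbb N=\{1,2,\dots\}$ and $[a]$ for the integer part of $a$. The $\sigma$-field generated by the first $n$ observations is $\mathcal F_n$, and $\|P-Q\|_n=\sup_{F\in\mathcal F_n}|P(F)-Q(F)|$.

\section{Preliminaries}

\subsection{General setup. Consistency of tests and of posteriors}

We observe the first $n$ terms of a sequence $X_1,X_2,\dots$ with law $P\in\Theta=\Theta_0\cup\Theta_1$, where $\Theta_0$ and $\Theta_1$ are disjoint. Put $\ell(P)=i$ for $P\in\Theta_i$. The model is always assumed to be \emph{dominated}. This means that, for each $n$, the laws of $(X_1,\dots,X_n)$ have densities $p_{P,n}$ with respect to one $\sigma$-finite measure $\nu_n$. The set $\Theta$ carries a $\sigma$-field for which $\ell$ and the maps $(P,x)\mapsto p_{P,n}(x)$ are measurable.

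A test $K_n$ is an $\mathcal F_n$-measurable function with values in $\{0,1\}$. Randomized tests are not needed, since rounding at most doubles their errors. Put
$$
e_n(P)=P\bigl(K_n\ne\ell(P)\bigr).
$$
The tests are \emph{pointwise consistent} if $e_n(P)\to0$ for every $P\in\Theta$. They are \emph{discernible} if $K_n\to\ell(P)$ almost surely for every $P\in\Theta$.

A prior is a probability measure $\pi$ on $\Theta$. Put
$$
M_i=\int_{\Theta_i}P\,\pi(dP),\qquad
\Pi_n(\Theta_i)=\frac{\int_{\Theta_i}p_{P,n}(X_1,\dots,X_n)\,\pi(dP)}{\int_{\Theta}p_{P,n}(X_1,\dots,X_n)\,\pi(dP)} .
$$
The posterior is \emph{consistent at} $P$ if the denominators are $P$-a.s. positive and $\Pi_n(\Theta_{\ell(P)})\to1$ in $P$-probability. It is \emph{strongly consistent at} $P$ if the convergence is almost sure. When $\pi$ charges both hypotheses, consistency is the usual requirement that the Bayes factor tend to $0$ or $\infty$ as appropriate.

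Unless qualified, ``mixing'' is meant in the sense of ergodic theory.

\subsection{Basic technique}

Under $M=M_0+M_1$ the posterior is a martingale, and we use Doob's maximal inequality in the following form.

\begin{proposition}\label{max}
Let $N\le T$, $\delta>0$ and $\varepsilon\le1/2$. Suppose that $\Pi_N(\Theta_0)\le\varepsilon$ on an event $E\in\mathcal F_N$, and put $F=E\cap\{\max_{N\le n\le T}\Pi_n(\Theta_0)>\delta\}$. Then
$$
M_1(F)\le\frac{2\varepsilon}{\delta}\,M_1(E).
$$
\end{proposition}

\begin{proof}
We have $M_0(E)\le\varepsilon M(E)$, hence $M_0(E)\le2\varepsilon M_1(E)$. Splitting $F$ according to the first $n\ge N$ with $\Pi_n(\Theta_0)>\delta$ gives $\delta M(F)\le M_0(F)\le M_0(E)$.
\end{proof}

Here is the idea of the construction. Some observations are \emph{promises}. A promise lists $b$ disjoint future periods. It announces that the data will favour $\Theta_0$ during one of them and $\Theta_1$ during the others. All laws in the model keep their promises. If the period is chosen at random and $b$ is large, then a test that simply follows the data rarely errs under $\Theta_1$ at any given time.

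A posterior cannot follow the data in this way. Suppose it is nearly certain of $\Theta_1$ when the promise is made. By Proposition \ref{max}, it remains nearly certain throughout at least one of the periods, although the data then favour $\Theta_0$. The periods may be as long as we please, so a second promise, with a whole history of its own, can be placed inside the selected period. Repeating this gives $k$ scenarios. They favour $\Theta_1$ at disjoint times, but at one common time the posterior is nearly certain of $\Theta_1$ in all of them. Their average is a building block of a law in $\Theta_0$.

\section{Links of pointwise consistency, discernibility and posterior consistency}

\begin{thm}\label{main}
There are disjoint nonempty Borel sets $\Theta_0,\Theta_1$ of laws of stationary mixing sequences with values in a countable set, with the following properties.

{\sl i.} For each $n$, all the laws in $\Theta$ are mutually absolutely continuous on $\mathcal F_n$.

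{\sl ii.} There is a pointwise consistent sequence of tests.

{\sl iii.} No prior has a posterior that is consistent at every point of $\Theta$. More precisely, let $\pi$ be a prior and let $\mathcal N\subset\mathbb N$ be infinite. Suppose that $\Pi_n(\Theta_1)\to1$ in probability along $\mathcal N$ under every law in $\Theta_1$. Then there are $P\in\Theta_0$ and $n_r\in\mathcal N$, $n_r\to\infty$, such that $\Pi_{n_r}(\Theta_1)\to1$ in $P$-probability.
\end{thm}

By {\sl i}, the posterior is uniquely defined on every sample that can occur. By {\sl iii}, it does not help to consult the posterior only at a sparse set of sample sizes. In terms of estimation, the bounded parameter $\ell(P)$ has a consistent estimator, but its posterior mean is inconsistent for every prior.

\begin{thm}\label{dense}
Suppose that some tests in a dominated model satisfy
\begin{equation}\label{sum}
\sum_{n=1}^\infty e_n(P)<\infty\qquad\text{for every }P\in\Theta .
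\end{equation}
Then for every prior $\pi_0$ and every $\varepsilon>0$ there are a constant $C$ and a prior $\pi$, within $\varepsilon$ of $\pi_0$ in total variation, whose posterior satisfies
$$
\sum_{n=1}^\infty E_P\bigl(\Pi_n(\Theta_1)-\ell(P)\bigr)^2\le C+\sum_{n=1}^\infty e_n(P)\qquad\text{for every }P\in\Theta .
$$
In particular, this posterior is strongly consistent at every point of $\Theta$.
\end{thm}

The theorem assumes no independence, no uniformity in $P$ and no Kullback--Leibler condition. It rests on the following lemma, which is proved in the Appendix.

\begin{lemma}\label{ek}
Let $\mathcal N\subset\mathbb N$, and suppose that $w(P)=\sum_{n\in\mathcal N}e_n(P)$ is finite for every $P\in\Theta$. Let $\sigma$ be a finite measure on $\Theta$ with $\int w\,d\sigma<\infty$, such that $\int p_{Q,n}\,\sigma(dQ)>0$ $P$-a.s. for all $P\in\Theta$ and all $n$. Then for every $\lambda>0$ there is a discrete measure $\mu$ with $\mu(\Theta)\le\lambda^{-1}\int w\,d\sigma$ such that the prior proportional to $\sigma+\mu$ satisfies
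$$
\sum_{n\in\mathcal N}E_P\bigl(\Pi_n(\Theta_1)-\ell(P)\bigr)^2\le w(P)+\lambda\qquad\text{for every }P\in\Theta .
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{dense}]
Take $\mathcal N=\mathbb N$. A dominated family contains a countable subfamily with the same common null sets (Halmos and Savage \cite{hs}). Choose such a subfamily for each $n$. On their union put positive weights $\sigma'$ with $\sigma'(\Theta)\le\varepsilon/3$ and $\int w\,d\sigma'<\infty$. Choose $L$ with $\pi_0(w>L)\le\varepsilon/3$, and let $\pi_0'$ be the restriction of $\pi_0$ to $\{w\le L\}$.

Apply Lemma \ref{ek} to $\sigma=\pi_0'+\sigma'$, with $\lambda$ so large that $\mu(\Theta)\le\varepsilon/3$. The resulting prior $\pi$ and the prior $\pi_0$ are both at least $\pi_0'/(1+2\varepsilon/3)$, and this measure has mass at least $1-\varepsilon$.
\end{proof}

\noindent{\sl Remark.} Discernibility lies between pointwise consistency and (\ref{sum}). We do not know whether it is enough, in every dominated model, for the existence of an everywhere consistent posterior.

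\section{Hypothesis testing on the law of a stationary process}

\subsection{Words and processes}

\emph{Letters} and \emph{words} are finite formal expressions. They are generated together from the empty word by three rules. The length of a word $U$ is denoted by $|U|$.

\smallskip
(W1) The symbols $0$ and $1$ are letters. If $U$ is a word, then $U0$ and $U1$ are words of length $|U|+1$.

(W2) Let $U$ be a word, and let $V_1,\dots,V_b$ be strings of zeros and ones of a common length $l$, not necessarily distinct. Then the tuple $z=(U;V_1,\dots,V_b)$ is a single new letter, called a \emph{promise}. Each $UzV_j$ is a word of length $|U|+1+l$.

(W3) Let $U_1,\dots,U_k$ be words of a common positive length, and let $p_1,\dots,p_k$ be positive rationals with sum one. Then the \emph{switch} $\langle U_1,\dots,U_k;p_1,\dots,p_k\rangle$ is a word of the same length, with \emph{branches} $U_j$. We omit the $p_j$ when they are all equal.
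\smallskip

Thus a word is a string of letters, possibly preceded by one switch. The set of words and the set $A$ of letters are countable. The letter $0$ has \emph{colour} $0$, and all other letters have colour $1$. The \emph{height} $h(W)$ is $0$ for the empty word, is unchanged by (W1) and (W2), and equals $1+\max_jh(U_j)$ in (W3).

All the random objects below live on one probability space, with probability $\mathbb P$. To each switch $W$ we attach a stationary Markov chain $S^W(i)$, $i\in\mathbb Z$, on $\{1,\dots,k\}$. At each step it is redrawn from $(p_1,\dots,p_k)$ with probability $4^{-|W|-h(W)}$, and otherwise it keeps its value. We also take i.i.d. variables $\xi_i$, $i\in\mathbb Z$, with $\mathbb P(\xi_i=m)=2^{-m}$ for $m\in\mathbb N$. The chains of distinct switches and the sequence $(\xi_i)$ are all independent.

Each word $W$ defines a random string $Y^W(i)\in A^{|W|}$ at each time $i$. Appending letters to $W$ appends the same letters to $Y^W(i)$. For a switch with branches $U_j$ we put $Y^W(i)=Y^{U_j}(i)$ on $\{S^W(i)=j\}$. The chain $S^W$ is independent of the processes $Y^{U_j}$, because these involve only switches of smaller height. We write $Y^W_m(i)$ for the letter in position $m$, with $Y_m^W(i)=0$ for $m>|W|$.

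Given a hidden process $Y(i)\in A^{\mathbb N}$ independent of $(\xi_i)$, the statistician observes
\begin{equation}\label{obs}
X_i=\bigl(\xi_i,\;Y_{\xi_i}(i)\bigr)\in\mathbb N\times A,\qquad i=1,2,\dots
\end{equation}
For $Y=Y^W$ the law of the observations is denoted by $P_W$. Appending zeros to $W$ does not change $P_W$.

Suppose that, at each time, two hidden processes differ somewhere in their first $d$ positions with probability at most $\gamma$. Since $\mathbb P(\xi_i>d)=2^{-d}$, the corresponding laws satisfy
\begin{equation}\label{tv}
\|P-P'\|_n\le n(\gamma+2^{-d}).
\end{equation}

We say that $W$ \emph{refines} $U$, and write $W\succeq U$, if $|W|\ge|U|$ and
$$
\mathbb P\bigl(Y^W_m(0)\ne Y^U_m(0)\text{ for some }m\le|U|\bigr)\le2^{-|U|}-2^{-|W|}.
$$
This relation is reflexive and transitive. A word obtained from $U$ by appending letters refines $U$. A switch longer than $U$ refines $U$ if all its branches do, as one sees by conditioning on its chain.

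\subsection{The hypotheses and the test}

Let $\mathcal P$ be the set of stationary mixing laws $P$ on $(\mathbb N\times A)^{\mathbb N}$ such that

(a) there are words $W_r$ with $\|P-P_{W_r}\|_n\to0$ as $r\to\infty$, for each $n$;

(b) every finite sample that has positive probability under some $P_W$ has positive probability under $P$.

Among $X_1,\dots,X_n$ take the first observation with the largest $\xi_i$, and let $K_n$ be the colour of its letter. Define
$$
\Theta_\ell=\{P\in\mathcal P:\ P(K_n=\ell)\to1\},\qquad \ell=0,1 .
$$
These are Borel sets in the weak topology. Indeed, (a) defines a closed set, and the other requirements are countably many conditions on probabilities of events in the $\sigma$-fields $\mathcal F_n$ and on their limits.

Statement {\sl ii} of Theorem \ref{main} holds by definition. By (a) and (b), a finite sample has positive probability under $P\in\mathcal P$ exactly when it does under some $P_W$. This gives statement {\sl i}. It also shows that every posterior is defined $P_W$-a.s. for every word $W$.

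The next two lemmas are proved in the Appendix. The first says that all laws in $\mathcal P$ keep their promises.

\begin{lemma}\label{keep}
Let $z=(U;V_1,\dots,V_b)$, $m=|U|+1$ and $d=|UzV_1|$. Let $T2^{-d}\le\varepsilon\le1/2$. Let $F\in\mathcal F_T$ be an event on which $X_i=(m,z)$ for some $i\le T$. Then every $P\in\mathcal P$ satisfies
$$
c(P)\Bigl(\min_jP_{UzV_j}(F)-2\varepsilon\Bigr)\le P(F)\le2c(P),
$$
where $c(P)=2^mP(X_1=(m,z))>0$.
\end{lemma}

The second lemma produces members of $\Theta_0$ and $\Theta_1$. Fix a list of words $G_1,G_2,\dots$ with $|G_r|\le r$ in which every word occurs infinitely often.

\begin{lemma}\label{limit}
Let $\ell\in\{0,1\}$. Let $U_r,W_r$, $r\ge1$, be words such that $W_r\succeq U_r$, $w_r=|W_r|\ge1$ and
\begin{equation}\label{next}
U_{r+1}=\bigl\langle W_r\ell\dots\ell,\ G_r0\dots0\,;\ 1-2^{-w_r-1},\ 2^{-w_r-1}\bigr\rangle,
\end{equation}
where both branches are padded to length $2w_r$. Suppose that
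\begin{equation}\label{col}
\max_{|U_r|<m\le w_r}\mathbb P\bigl(Y^{W_r}_m(0)\text{ has colour }1-\ell\bigr)\to0\qquad\text{as }r\to\infty.
\end{equation}
Then there is $P\in\Theta_\ell$ with $\|P-P_{W_r}\|_n\le2n2^{-w_r}$ for all $n$ and $r$.
\end{lemma}

The lengths at least double at each step, so $2w_r\ge r$ and the padding is possible. Also $U_{r+1}\succeq W_r$, because $2^{-w_r-1}\le2^{-w_r}-4^{-w_r}$. The choice $W_r=U_r\ell$ shows that $\Theta_\ell$ is nonempty.

\subsection{Inconsistency of every posterior}

For the rest of this section fix a prior $\pi$ and an infinite set $\mathcal N$. Assume that $\Pi_n(\Theta_1)\to1$ in probability along $\mathcal N$ under every law in $\Theta_1$. In particular, $\pi(\Theta_1)>0$.

Call a promise $z=(U;V_1,\dots,V_b)$ \emph{$N$-regular} if each $V_j$ begins with $N$ ones and, in each position, $V_j$ has a zero for at most one index $j$. Put
$$
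E(z,N,\varepsilon)=\{X_i=(|U|+1,z)\text{ for some }i\le N\}\cap\{\Pi_N(\Theta_0)\le\varepsilon\}.
$$
The point of the next lemma is that $N$ and $b$ are fixed before the promise is chosen.

\begin{lemma}\label{lock}
Let $U$ be a word, $0<\varepsilon<1/2$ and $N_0\ge1$. There are a word $U'\succeq U$ and integers $b\ge1$ and $N\in\mathcal N$, $N\ge N_0$, such that every $N$-regular promise $z=(U';V_1,\dots,V_b)$ satisfies
$$
P_{U'zV_j}\bigl(E(z,N,\varepsilon)\bigr)\ge1-\varepsilon,\qquad j=1,\dots,b .
$$
\end{lemma}

\begin{proof}
Suppose not. We construct a law in $\Theta_1$ at which the posterior fails to converge.

Put $U_1=U$. Given $U_r\succeq U$, choose $N_r\in\mathcal N$ with $N_r\ge\max(N_0,r2^{|U_r|+1})$. The conclusion fails for $U'=U_r$, $b=r$, $N=N_r$. So there are an $N_r$-regular promise $z=(U_r;V_1,\dots,V_r)$ and an index $j$ such that $Q_r=P_{U_rzV_j}$ gives $E(z,N_r,\varepsilon)$ probability less than $1-\varepsilon$.

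Under $Q_r$ the letter $z$ is absent from the first $N_r$ observations with probability at most $(1-2^{-|U_r|-1})^{N_r}\le e^{-r}$. Hence
\begin{equation}\label{fail}
Q_r\bigl(\Pi_{N_r}(\Theta_0)>\varepsilon\bigr)\ge\varepsilon-e^{-r}.
\end{equation}
Put $W_r=\langle U_rzV_1,\dots,U_rzV_r\rangle$, and define $U_{r+1}$ by (\ref{next}) with $\ell=1$. Then $U_{r+1}\succeq W_r\succeq U_r$, and the construction continues.

By regularity, the maximum in (\ref{col}) is at most $1/r$. Let $P\in\Theta_1$ be given by Lemma \ref{limit}. The hidden processes of $W_r$ and $U_rzV_j$ coincide in the first $N_r$ positions, and $w_r\ge N_r$. So Lemma \ref{limit} and (\ref{tv}) give $\|P-Q_r\|_{N_r}\le3N_r2^{-N_r}\to0$. By (\ref{fail}), $\Pi_{N_r}(\Theta_0)$ does not tend to zero in $P$-probability. This contradicts our assumption.
\end{proof}

We now build the $k$ scenarios described in subsection 2.2.

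\begin{lemma}\label{many}
Let $k\ge0$, let $U$ be a word, and let $0<\delta<1$ and $N_0\ge1$. There are integers $d\ge|U|$ and $n\in\mathcal N$, $n\ge N_0$, and words $B_1,\dots,B_k\succeq U$ of length $d$, such that
\begin{equation}\label{wrong}
P_{B_s}\bigl(\Pi_n(\Theta_0)\le\delta\bigr)\ge1-\delta,\qquad s=1,\dots,k,
\end{equation}
and
\begin{equation}\label{disj}
\sum_{s=1}^k\mathbb P\bigl(Y^{B_s}_m(0)\ne0\bigr)\le1+k2^{-|U|}\qquad\text{for all }m>|U| .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$, for all $U$ and $N_0$ simultaneously. For $k=0$ there is nothing to prove. Let $k\ge1$. Put $\varepsilon=\delta^2/7$, and take $U'$, $b$, $N$ from Lemma \ref{lock}.

{\sl Step 1. The periods.} Put $d_0=|U'|+1+N$. For $j=1,\dots,b$ in turn, let $U^j$ be the word $U$ padded with zeros to length $d_{j-1}$. Apply the induction hypothesis to $U^j$, with $N$ in place of $N_0$. It gives $d_j\ge d_{j-1}$, a time $n_j\in\mathcal N$ with $n_j\ge N$, and words $B^j_1,\dots,B^j_{k-1}\succeq U^j$ of length $d_j$. Put $T=\max_jn_j$, and choose $d\ge d_b$ with $T2^{-d}\le\varepsilon$.

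{\sl Step 2. The promise.} Let $V_j$ be the string, indexed by the positions $|U'|+2,\dots,d$, that has zeros in the positions $d_{j-1}<m\le d_j$ and ones elsewhere. The promise $z=(U';V_1,\dots,V_b)$ is $N$-regular. It played no part in Step 1, so the definition is not circular.

{\sl Step 3. The choice of a period.} Put
$$
E=E(z,N,\varepsilon),\qquad F=E\cap\Bigl\{\max_{N\le n\le T}\Pi_n(\Theta_0)>\delta\Bigr\},
$$
and let $c=\int_{\Theta_1}c(P)\,\pi(dP)$, so that $0<c<\infty$. Integrate the inequalities of Lemma \ref{keep} over $\Theta_1$, and use Proposition \ref{max}. This gives
$$
c\Bigl(\min_jP_{U'zV_j}(F)-2\varepsilon\Bigr)\le M_1(F)\le\frac{2\varepsilon}{\delta}M_1(E)\le\frac{4\varepsilon}{\delta}\,c .
$$
Fix an index $j$ at which the minimum is attained. By Lemma \ref{lock},
$$
P_{U'zV_j}(E\setminus F)\ge1-3\varepsilon-4\varepsilon/\delta\ge1-\delta .
$$
On $E\setminus F$ we have $\Pi_{n_j}(\Theta_0)\le\delta$.

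{\sl Step 4. The words.} Put $n=n_j$ and $B_k=U'zV_j$. For $s<k$ let $B_s$ be $B_s^j$ padded with zeros to length $d$. All these words refine $U$. Inequality (\ref{wrong}) holds for $s=k$ by Step 3, and for $s<k$ by Step 1.

To check (\ref{disj}) we consider three ranges of $m$.

-- If $|U|<m\le d_{j-1}$, each term with $s<k$ is at most $2^{-d_{j-1}}\le2^{-|U|}$, because $B_s\succeq U^j$ and $U^j$ has a zero in position $m$. The term with $s=k$ is at most $1$.

-- If $d_{j-1}<m\le d_j$, the term with $s=k$ vanishes. By the induction hypothesis the other terms sum to at most $1+(k-1)2^{-d_{j-1}}$.

-- If $m>d_j$, all the terms with $s<k$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\sl iii}]
Let $U_1$ be the empty word. Given $U_r$, apply Lemma \ref{many} with $U=U_r$, $k=N_0=r$ and $\delta=1/(r+1)$. We obtain $n_r\in\mathcal N$, $n_r\ge r$, and words $B_1,\dots,B_r$. After padding with zeros we may assume that their common length $w_r$ satisfies $w_r>|U_r|$ and $n_r2^{-w_r}\le1/r$. Put $W_r=\langle B_1,\dots,B_r\rangle$, so that $W_r\succeq U_r$. Define $U_{r+1}$ by (\ref{next}) with $\ell=0$.

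By (\ref{disj}), the maximum in (\ref{col}) is at most $1/r+2^{-|U_r|}$, which tends to zero. Lemma \ref{limit} therefore gives $P\in\Theta_0$ with $\|P-P_{W_r}\|_{n_r}\le2/r$.

The chain $S^{W_r}$ is redrawn during the first $n_r$ steps with probability at most $n_r4^{-w_r}\le1/r$. Given that it is not redrawn and is in state $s$, the first $n_r$ observations have the same law as under $P_{B_s}$. Hence (\ref{wrong}) yields
$$
P\bigl(\Pi_{n_r}(\Theta_0)\le1/r\bigr)\ge1-4/r .
$$
Thus $\Pi_{n_r}(\Theta_1)\to1$ in $P$-probability.
\end{proof}

\noindent{\sl Remark.} Number the alphabet by integers, and add to the observations independent variables uniform on $(0,1)$. This changes neither the test nor the posteriors. So Theorem \ref{main} also holds for real-valued stationary processes with Lebesgue densities.

\section{Other problems of hypothesis testing}

\subsection{Independent and weakly dependent observations}

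The processes of section 4 have very long memory. We now show that short memory excludes such examples. For a stationary law $P$, the strong mixing coefficient $\alpha_P(k)$ is the supremum of $|P(D\cap D')-P(D)P(D')|$ over $j\ge1$, $D\in\mathcal F_j$ and $D'\in\sigma(X_{j+k},X_{j+k+1},\dots)$.

\begin{thm}\label{mix}
Let $\Theta$ be a dominated model of stationary laws. Suppose that $\alpha_P(k)=O(k^{-3})$ for each $P\in\Theta$, with a constant that may depend on $P$. The following statements are equivalent.

{\sl i.} There are pointwise consistent tests.

{\sl ii.} There are discernible tests.

{\sl iii.} Some prior has a posterior that is consistent at every point of $\Theta$.

{\sl iv.} The priors whose posteriors are strongly consistent at every point of $\Theta$ are dense in total variation.
\end{thm}

For i.i.d. observations the equivalence of {\sl i} and {\sl ii} is Ermakov's theorem \cite{er}, whose proof also passes through (\ref{sum}).

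\begin{proof}
Statement {\sl iv} implies {\sl iii}, and {\sl ii} implies {\sl i}. The test that rejects when $\Pi_n(\Theta_1)>1/2$ shows that {\sl iv} implies {\sl ii} and that {\sl iii} implies {\sl i}. By Theorem \ref{dense}, it remains to obtain tests satisfying (\ref{sum}) from pointwise consistent tests $K_n$.

Put $m=[n^{2/5}]$ and $q=[n/(2m)]$. Take $q$ blocks of $m$ consecutive observations, separated by gaps of length $m$. Apply $K_m$ to each block, and let $K_n'$ be the majority decision. Fix $P$, and let $\eta_j$ be the decision on block $j$ minus its expectation.

Two variables bounded by one and separated in time by at least $m$ have covariance at most $4\alpha_P(m)$ in absolute value (Ibragimov \cite{ib}). Suppose that some index occurs exactly once among $j_1,\dots,j_4$. Applying the covariance bound on both sides of that index gives $|E_P\eta_{j_1}\eta_{j_2}\eta_{j_3}\eta_{j_4}|\le8\alpha_P(m)$. There are at most $3q^2$ other quadruples. Hence, as soon as $e_m(P)<1/4$,
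$$
P\bigl(K_n'\ne\ell(P)\bigr)\le P\Bigl(\Bigl|\sum_{j=1}^q\eta_j\Bigr|\ge\frac q4\Bigr)\le256\bigl(3q^{-2}+8\alpha_P(m)\bigr)=O(n^{-6/5}).
$$
These bounds are summable.
\end{proof}

In dominated i.i.d. models, the known topological conditions for pointwise consistency \cite{dp,er} are therefore also conditions for the existence of an everywhere consistent Bayes factor.

\subsection{Priors depending on the sample size}

\begin{thm}\label{vary}
In a dominated model with pointwise consistent tests there are discrete priors $\pi_n$ such that the posterior computed from $\pi_n$ and $n$ observations satisfies $\Pi_n(\Theta_{\ell(P)})\to1$ in $P$-probability for every $P\in\Theta$.
\end{thm}

\begin{proof}
Apply Lemma \ref{ek} with $\mathcal N=\{n\}$ and $\lambda=1/n$, taking for $\sigma$ a discrete Halmos--Savage measure as in the proof of Theorem \ref{dense}. This gives $E_P(\Pi_n(\Theta_1)-\ell(P))^2\le e_n(P)+1/n$.
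\end{proof}

This applies to the model of Theorem \ref{main}. The obstruction there comes from keeping one prior and updating it as the data arrive.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{ek}]
We use Ekeland's principle \cite{ek} in the following form. Let $J$ be a lower semicontinuous function from a complete metric space with metric $\rho$ to $[0,\infty]$. Let $J(\mu_0)<\infty$ and $\lambda>0$. Then there is $\mu$ such that
$$
J(\mu)+\lambda\rho(\mu,\mu_0)\le J(\mu_0)\qquad\text{and}\qquad J(\mu')\ge J(\mu)-\lambda\rho(\mu,\mu')\ \text{ for all }\mu' .
$$

Our space consists of the nonnegative summable weights $\mu$ on $\Theta$, with the $\ell_1$ metric. Put $Z_{P,n}=|K_n-\ell(P)|$ and
$$
f_n=\int p_{P,n}\,(\sigma+\mu)(dP),\qquad g_n=\int Z_{P,n}\,p_{P,n}\,(\sigma+\mu)(dP).
$$
Define
$$
J(\mu)=\sum_{n\in\mathcal N}\int\frac{g_n^2}{f_n}\,d\nu_n,
$$
with the convention $0/0=0$. The function $g^2/f$ is Lipschitz on $\{0\le g\le f\}$. So each term is continuous in $\mu$, and $J$ is lower semicontinuous. Moreover $J(0)\le\int w\,d\sigma$. Let $\mu$ be given by Ekeland's principle with $\mu_0=0$. Then $J(\mu)<\infty$ and $\mu(\Theta)\le\lambda^{-1}\int w\,d\sigma$.

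For $f,t>0$, $p\ge0$ and $Z\in\{0,1\}$ we have the identity
$$
\frac{(g+tZp)^2}{f+tp}-\frac{g^2}{f}=tp\Bigl[Z-\Bigl(Z-\frac gf\Bigr)^2\frac{f}{f+tp}\Bigr].
$$
Fix $P\in\Theta$, and recall that $f_n>0$ $P$-a.s. The inequality $J(\mu+t\delta_P)\ge J(\mu)-\lambda t$ becomes
$$
\sum_{n\in\mathcal N}E_P\Bigl[\Bigl(Z_{P,n}-\frac{g_n}{f_n}\Bigr)^2\frac{f_n}{f_n+tp_{P,n}}\Bigr]\le w(P)+\lambda .
$$
Let $t\downarrow0$ and use monotone convergence. Finally, $g_n/f_n=|K_n-\Pi_n(\Theta_1)|$. Considering the cases $K_n=0$ and $K_n=1$, we find $|Z_{P,n}-g_n/f_n|=|\Pi_n(\Theta_1)-\ell(P)|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{keep}]
Positivity of $c(P)$ follows from (b). By (a), it suffices to prove the two inequalities for $P=P_W$, where $W$ is a word. In this case $c(P_W)=\mathbb P(Y^W_m(1)=z)$.

The letter $Y^W_m(i)$ is found as follows. While the current word begins with a switch of length at least $m$, pass to the branch selected at time $i$. Then read position $m$ of the word reached. Call a sequence of branch choices a \emph{route} if it ends with reading $z$. Call a route \emph{active} at time $i$ if the chains make these choices at that time. There are finitely many routes, and at most one is active at a given time. If $c_o$ is the probability that route $o$ is active at time $1$, then $\sum_oc_o=c(P_W)$.

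The letter $z$ can be introduced only by rule (W2). So the last word on route $o$ is $UzV_{j(o)}$ for some index $j(o)$, possibly followed by further letters. The switches along the route therefore have length at least $d$. They also have distinct positive heights, so their redraw probabilities sum to at most $4^{-d}$. Their chains are independent of $Y^U$, which involves only switches of length less than $m$.

{\sl Upper bound.} By stationarity, the probability that $o$ becomes active at a given step equals the probability that it ceases to be active. The latter is at most $c_o4^{-d}$. On $F$ some route is active at some time $i\le T$. Hence
$$
P_W(F)\le\sum_oc_o(1+T4^{-d})\le2c(P_W).
$$

{\sl Lower bound.} Let $D_o$ be the event that $o$ is active at all the times $1,\dots,T$. These events are disjoint, and $\mathbb P(D_o)\ge c_o(1-T4^{-d})\ge c_o(1-\varepsilon)$. On $D_o\cap\{\max_{1\le i\le T}\xi_i\le d\}$ the words $W$ and $UzV_{j(o)}$ produce the same first $T$ observations. The event $D_o$ is independent of $Y^U$ and $(\xi_i)$. Hence
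$$
P_W(F)\ge\sum_oc_o(1-\varepsilon)\max\bigl(P_{UzV_{j(o)}}(F)-\varepsilon,\,0\bigr)\ge c(P_W)\Bigl(\min_jP_{UzV_j}(F)-2\varepsilon\Bigr).
$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{limit}]
We have $U_1\preceq W_1\preceq U_2\preceq W_2\preceq\dots$, and the lengths tend to infinity. The bounds in the definition of refinement telescope along this chain. By the Borel--Cantelli lemma, for each $m$ and $i$ the letter in position $m$ at time $i$ is almost surely eventually constant along the chain. Call its limit $Y_m(i)$.

For each word $W$ of the chain, $Y(i)$ and $Y^W(i)$ differ somewhere in the first $|W|$ positions with probability at most $2^{-|W|}$. Let $P$ be the law of the observations (\ref{obs}) for this $Y$. By (\ref{tv}),
\begin{equation}\label{close}
\|P-P_{W_r}\|_n\le2n2^{-w_r},\qquad\|P-P_{U_{r+1}}\|_n\le2n4^{-w_r}.
\end{equation}
In particular, (a) holds.

The observed sequence is a measurable shift-commuting function of countably many independent mixing processes, namely the chains and $(\xi_i)$. Countable products and factors of mixing systems are mixing. Hence $P$ is stationary and mixing.

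To check (b), let $x$ be a sample of size $n$ with $P_G(x)>0$ for some word $G$. There are arbitrarily large $r$ with $G_r=G$. The chain of the switch $U_{r+1}$ selects its second branch at all the times $1,\dots,n$ with probability at least $2^{-w_r-1}(1-n4^{-w_r})$. It does so independently of $Y^G$ and $(\xi_i)$. By (\ref{close}),
$$
P(x)\ge2^{-w_r-1}(1-n4^{-w_r})P_G(x)-2n4^{-w_r},
$$
which is positive for large $r$. Thus $P\in\mathcal P$.

Finally, let $a_m$ be the probability that $Y_m(0)$ has colour $1-\ell$. For $|U_r|<m\le w_r$ it exceeds the maximum in (\ref{col}) by at most $2^{-w_r}$. For $w_r<m\le|U_{r+1}|$ it is at most $2^{-w_r-1}+4^{-w_r}$. Hence $a_m\to0$. Since $Y$ is stationary and independent of $(\xi_i)$,
$$
P(K_n\ne\ell)=\sum_{m=1}^\infty a_m\,\mathbb P\Bigl(\max_{1\le i\le n}\xi_i=m\Bigr)\to0 .
$$
Therefore $P\in\Theta_\ell$.
\end{proof}

\end{document}
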